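# Adversary Resilient Bloom Filters without a Shared Key

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversary resilient Bloom filters, classical or learned, rely on a secret key held both by the party that builds the filter and by the party that queries it. Given such a key, one-way functions suffice. We ask what is needed when the two parties share no secret and the filter travels over a public channel. We consider static sets of $n\ge\lambda$ elements from a super-polynomial domain, and builders that send $O(n\log\lambda)$ bits. We prove that resilient filters then exist if and only if key agreement exists. Two-message filters whose size is within a constant factor $1<C<2$ of the optimum exist if and only if public-key encryption exists, and any constant factor implies infinitely-often public-key encryption. If bet-or-pass security must also survive exposure of the builder's coins, then oblivious transfer is necessary and rate-1 homomorphic encryption is sufficient. The necessity results use adversaries that make no queries, and they cover learned filters tailored to a single samplable distribution of super-logarithmic min-entropy.

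## 1 Introduction

A Bloom filter stores a set $S$ approximately. It accepts every member, and accepts each non-member with probability at most $\varepsilon$. For $n$ elements this takes about $n\log(1/\varepsilon)$ bits [5]. A learned Bloom filter (LBF) adds a model of the data to improve the tradeoff on typical inputs [19].

An attacker who can predict false positives can pass a whitelist or flood a cache. Naor and Yogev [23] showed that one-way functions are necessary and sufficient to prevent this. Almashaqbeh, Bishop and Tirmazi [1] gave constructions for LBFs under the same assumption. Their adversary may call the construction algorithm and read the representation. Only two short keys are withheld from it.

Both the construction algorithm and the query algorithm need those keys. The two often run in different places, since a main reason to use a filter is that it is cheaper to send than $S$. In the use case evaluated in [1], for instance, a browser queries a filter for a list of URLs compiled elsewhere. The key then has to reach the querier somehow.

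One solution is a key exchange. However, a filter need not keep any data confidential, and neither party has to output a common secret. Signatures prevent forgery without a shared key, using only one-way functions, so one might hope for the same here. We therefore ask: *which assumption does a resilient filter need when its builder and its querier share no key?*

### 1.1 Contributions

**Remote filters.** We model a filter as a protocol between a builder and a querier, observed by the adversary. Its size $m$ is the number of bits the builder sends. As in [23], it is *non-trivial* if it uses logarithmically many bits per element. A *public-key filter* has two messages: a public key, then the representation.

**Necessary and sufficient assumptions.** Our results are as follows, for $\lambda\le n\le\mathrm{poly}(\lambda)$, a super-polynomial domain, and $\varepsilon=2^{-L}$ with integer $1\le L=O(\log\lambda)$.

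| Filter | Size | Implies | Follows from |
|---|---|---|---|
| Remote | $O(n\log\lambda)$ | key agreement (KA) | KA |
| Public-key | $CnL$, constant $1<C<2$ | public-key encryption (PKE) | PKE |
| Public-key | $O(nL)$ | infinitely-often PKE | PKE |
| Remote, bet-or-pass secure with the builder's coins exposed | $O(n\log\lambda)$ | semi-honest oblivious transfer (OT) | rate-1 homomorphic encryption |

Our constructions have size $(1+o(1))nL$ and are simple combinations of known tools. The main contribution is the third column.

**Consequences for LBFs.** The implications hold even if the filter works only for sets drawn from one samplable distribution of super-logarithmic min-entropy, and even if a pretrained model is free. They make no queries, so limiting the adversary to a fraction of the workload, as in the partially adaptive game of [1], does not avoid them. In particular, no black-box use of pseudorandom functions or permutations gives a non-trivial resilient LBF without a shared key.

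### 1.2 Related Work

**Resilient Bloom Filters.** Naor and Oved [22] introduced bet-or-pass security. Clayton et al. [6] and Filić et al. [11] studied visible representations, and [1] treated LBFs. In the keyed constructions of these works, both algorithms hold the same secret. To our knowledge, one-way functions [23] were the strongest primitive previously shown to be necessary for any kind of resilient filter.

**Cryptography from Short Messages.** Mironov, Naor and Segev [21] studied adversarial sketching without shared secrets. The closest work to ours is by Cohen and Naor [7]. They derive KA from equality protocols with near-optimal error, when the parties may talk freely before receiving their inputs. Our KA theorem is an analogue for filters, and it tolerates any error up to $1-1/\mathrm{poly}(\lambda)$. Short messages also underlie the derivations of PKE from laconic zero knowledge [3] and of OT from private information retrieval [9]. Those primitives assume a privacy guarantee, whereas a filter only promises that its errors are hard to find.

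**Borrowed Techniques.** Announcing which trials to discard is Maurer's advantage distillation [20]. Our encryption scheme combines hashing, the Goldreich–Levin bit [14], and prediction under logarithmic loss as in [3, 26]. Lemma 3(c) is a form of the contrastive bound of [24]. Our OT protocol follows the erasure-channel template of [8]. Its analysis uses a square-root effect familiar from covert communication [2] and from channels with bounded log-ratio leakage [16].

### 1.3 Future Directions

**Larger public-key filters.** For $C\ge2$ we obtain PKE only on infinitely many security parameters. For non-trivial filters beyond a constant factor we obtain only three-message KA. We do not know whether either gap is inherent.

**Exposed builders.** We do not know whether OT suffices for the last row of the table.

## 2 Preliminaries

**Notation.** The security parameter is $\lambda$, logarithms are binary, and PPT means uniform probabilistic polynomial time. Inequalities are meant for all large $\lambda$. The domain is $\mathfrak D=\{0,1\}^\ell$ with $\omega(\log\lambda)\le\ell\le\mathrm{poly}(\lambda)$. We assume that $\lambda\le n\le\mathrm{poly}(\lambda)$, that $\varepsilon$ and $1-\varepsilon$ are at least $1/\mathrm{poly}(\lambda)$, and that all parameters are efficiently computable. We write $L=\log(1/\varepsilon)$.

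A *source* is a PPT-samplable distribution $D$ on $\mathfrak D$ whose largest point probability is negligible. KA, PKE and OT may have negligible correctness error. PKE is *infinitely-often* secure if there is one infinite set of values of $\lambda$ on which every PPT adversary has negligible advantage.

**Amplification.** We recall two results. Both have black-box proofs that work at each $\lambda$ separately, so they also hold with $\lambda$ restricted to an infinite set.

**Theorem 1 (Yao's XOR Lemma; see [15]).** *Let $(W,B)$ be PPT-samplable, with $B$ a bit, and let $p$ be a polynomial. Suppose that every PPT algorithm predicting $B$ from $W$ errs with probability at least $1/p(\lambda)$. Then, for $\lambda p(\lambda)$ independent copies, every PPT algorithm given the $W_i$ predicts $\bigoplus_i B_i$ with negligible advantage.*

**Theorem 2 (Holenstein–Renner Theorem [17]).** *Let $a,b\in(0,1)$ be constants with $a^2>b$. Suppose that a public-key scheme decrypts a random bit correctly with probability at least $(1+a)/2$, and that every PPT eavesdropper guesses the bit with probability at most $(1+b)/2$. Then PKE exists.*

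## 3 Definitions and Adversarial Models for Remote Filters

### 3.1 Remote Filter Definition

**Definition 1.** A *remote filter* consists of a PPT protocol and a deterministic polynomial-time query algorithm $\mathbf B_2$. The protocol is run by a *builder*, whose input $S$ has $n$ elements, and a *querier*, who has no input. Their coins are independent, and the number and lengths of the messages depend only on $\lambda$.

Let $T$ be the transcript. The querier's view $V_Q$ consists of its coins and $T$. The builder's view $V_B$ consists of $S$, its coins and $T$. An element $x$ is *accepted* if $\mathbf B_2(V_Q,x)=1$. Completeness requires that, for every $S$, all members are accepted except with negligible probability.

The *size* $m$ is the total length of the builder's messages. The filter is *non-trivial* if $m=O(n\log\lambda)$. It is a *public-key filter* if the querier sends one message $pk$ and the builder replies with one message $M$.

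We count communication because otherwise the builder could simply send $S$. The definition includes LBFs. A model trained on $S$ counts toward $m$. A model independent of $S$ is free, since it can be part of the code or be sent by the querier.

### 3.2 Security on a Public Channel

Both parties follow the protocol, and the adversary $\mathcal A=(\mathcal A_1,\mathcal A_2)$ listens.

$\texttt{RGame}(\mathcal A,t,\lambda)$:

1. $\mathcal A_1(1^\lambda)$ chooses $S$ and passes its state to $\mathcal A_2$.
2. The builder and the querier run the protocol on $S$.
3. $\mathcal A_2$ receives $(S,T)$, makes at most $t$ queries to $\mathbf B_2(V_Q,\cdot)$, and outputs a bit $b$ and an element $x^*$.
4. $\mathcal A$ *wins* if $x^*$ is accepted, is not in $S$, and was not queried. Its *profit* is $0$ if $b=0$. If $b=1$, the profit is $1/\varepsilon$ for a win and $-1/(1-\varepsilon)$ otherwise.

The exposed-builder game $\texttt{XGame}$ is the same, except that $\mathcal A_2$ receives all of $V_B$. It models a curious contractor who trains and builds the filter.

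**Definition 2.** A filter is *always-bet (AB) secure* in a game if, for every polynomial $t$, every PPT adversary wins with probability at most $\varepsilon+\mathrm{negl}(\lambda)$. It is *bet-or-pass (BP) secure* if every such adversary has expected profit at most $\mathrm{negl}(\lambda)$. It is secure *on a source $D$* if completeness and security hold when $t=0$ and $S$ consists of $n$ independent samples from $D$.

These samples are distinct except with negligible probability, and we let the builder send $m$ bits in any case. BP security implies AB security, by setting $b=1$. Full security implies security on the uniform source.

## 4 Our Constructions

Let $L$ be an integer and $\kappa=\lceil\lambda^\gamma\rceil$ for a small constant $\gamma>0$. All primitives in this section use security parameter $\kappa$.

We start from the linear-system filter of [10, 25]. A pseudorandom function (PRF) with a $\kappa$-bit key $K$ maps $x$ to a pair of row vectors $(a(x),f(x))\in\mathbb F_2^{n+\kappa}\times\mathbb F_2^L$. The algorithm $\mathsf{Core}(K,S)$ outputs a matrix $\Gamma$ with $a(x)\Gamma=f(x)$ for all $x\in S$, or a failure flag if there is none. A query $x$ is accepted if the flag is set or $a(x)\Gamma=f(x)$. The output has $(n+\kappa)L+1$ bits.

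**Lemma 1.** *For a uniform secret $K$, a PPT adversary that chooses $S$, sees $\mathsf{Core}(K,S)$ and makes queries has expected profit at most $\mathrm{negl}(\lambda)$.*

*Proof.* Profits are polynomially bounded, so replacing the PRF by a random function changes their expectation negligibly. The vectors $a(x)$ for $x\in S$ are then linearly independent, and the flag is unset, except with probability $2^{-\kappa}$. For a new $x^*$, the value $f(x^*)$ is uniform and independent of $a(x^*)$ and of the adversary's view. With the flag unset, a bet on $x^*$ therefore wins with probability exactly $\varepsilon$ and has expected profit zero. Every other bet loses. ∎

**Construction 1: Transported key.** The parties obtain $K$ by KA, and the builder sends $\mathsf{Core}(K,S)$. With PKE, the builder instead chooses $K$ and attaches its encryption.

**Construction 2: Encrypted key.** The querier chooses $K$ and sends it under *rate-1 homomorphic encryption*. By this we mean PKE that can evaluate circuits of any polynomial size fixed at key generation, such that an output of $N\ge\kappa^{c}$ bits, for some constant $c$, has a ciphertext of $(1+o(1))N$ bits. Such schemes follow from learning with errors [4, 12]. The builder evaluates $K\mapsto\mathsf{Core}(K,S)$ and returns the result, which the querier decrypts.

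**Theorem 3.** *KA gives a remote filter, and PKE gives a public-key filter, that is BP secure in $\texttt{RGame}$. Rate-1 homomorphic encryption gives a public-key filter that is BP secure in $\texttt{XGame}$. All three have size $(1+o(1))nL$.*

*Proof.* Each assumption implies one-way functions, and hence PRFs. For small $\gamma$, every overhead $\kappa^{O(1)}$ is $o(n)$. Completeness follows from correctness of the primitive.

In Construction 1, security of the key transport lets us replace $K$ by a key independent of the transport messages. Lemma 1 then applies.

In Construction 2, correctness lets us answer queries from $K$ and $S$ without decrypting. We may then replace the encryption of $K$ by an encryption of zeros. Now $V_B$ is independent of $K$, and Lemma 1 applies again. ∎

## 5 Necessity of the Assumptions

### 5.1 Key Agreement

Fix a filter and a source $D$. A *trial* is the following experiment. Run the protocol on $S\leftarrow D^n$. The builder draws a uniform entry $X$ of $S$, a *decoy* $Y\leftarrow D$, and a uniform bit $\beta$. It sets $Z_\beta=X$ and $Z_{1-\beta}=Y$, and sends $(Z_0,Z_1)$.

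The trial is *clear* if exactly one of $Z_0,Z_1$ is accepted, and *blurred* otherwise. Except with negligible probability, a clear trial reveals $\beta$ to the querier, and a trial is blurred exactly when $Y$ is a false positive.

We first show that a short filter cannot always reveal $\beta$. Put
$$\theta=2^{-2\lceil m/n\rceil-6},$$
which is at least $1/\mathrm{poly}(\lambda)$ for a non-trivial filter.

**Lemma 2.** *Let $g(V_Q,Z_0,Z_1)$ be any randomized guess of $\beta$, efficient or not. Let $p(S,V_Q)$ be its error probability conditioned on $(S,V_Q)$. Then $\Pr[p(S,V_Q)<\theta]\le2^{-n}$.*

*Proof.* Fix the querier's coins. Its view then takes at most $2^m$ values $v$. Define
$$e_v(x,y)=\tfrac12\Pr[g(v,x,y)=1]+\tfrac12\Pr[g(v,y,x)=0].$$
This is the error probability for member $x$ and decoy $y$, and $e_v(x,y)+e_v(y,x)=1$. Let $W_v=\{x:\mathbb E_{y\leftarrow D}\,e_v(x,y)<2\theta\}$. By symmetry,
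$$\tfrac12D(W_v)^2=\mathbb E_{x,y\leftarrow D}\big[e_v(x,y)\mathbf 1_{x,y\in W_v}\big]\le2\theta D(W_v),$$
so $D(W_v)\le4\theta$.

The family $\{W_v\}$ does not depend on $S$. The probability that some $W_v$ contains at least half the entries of $S$ is therefore at most $2^m2^n(4\theta)^{n/2}\le2^{-n}$. Otherwise, half the entries have error at least $2\theta$, and $p(S,V_Q)\ge\theta$. ∎

An eavesdropper must thus make mistakes. If it rarely errs on clear trials, then its mistakes point to false positives.

**Theorem 4.** *If a non-trivial remote filter is AB secure in $\texttt{RGame}$ on some source, then KA exists. For a public-key filter, the KA protocol has three messages.*

*Proof.* The parties run a trial, and the querier announces whether it is clear. If it is, the builder outputs $\beta$ and the querier outputs the accepted position. Otherwise both output $0$. They agree except with negligible probability.

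Let $E$ be a PPT eavesdropper, and put $g(T,Z_0,Z_1)=E(T,Z_0,Z_1,\text{clear})$. Let $q(S,V_Q)$ be the conditional probability that $g$ errs and $Y$ is rejected, and let $\bar q$ be its expectation. By completeness, $E$ misses the builder's output with probability at least $\bar q-\mathrm{negl}(\lambda)$.

Consider the following attack. Given $(S,T)$, repeatedly draw a fresh $(X,Y,\beta)$ and run $g$. Output $Y$ the first time that $g$ errs, and give up after $\lambda/\theta$ attempts. When $p(S,V_Q)\ge\theta$, the attack gives up with probability at most $e^{-\lambda}$, and it outputs a rejected element with probability at most
$$\sum_{j\ge0}(1-p(S,V_Q))^j\,q(S,V_Q)\le q(S,V_Q)/\theta.$$
All the decoys lie outside $S$ except with negligible probability. By Lemma 2, the attack wins with probability at least $1-\bar q/\theta-\mathrm{negl}(\lambda)$.

Security now gives $\bar q\ge\theta(1-\varepsilon)-\mathrm{negl}(\lambda)$. Hence every PPT eavesdropper errs with probability at least $\theta(1-\varepsilon)/2$. By Theorem 1, running polynomially many copies in parallel and taking the XOR of the outputs gives KA. For a public-key filter, the pairs travel with $M$, so three messages suffice. ∎

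### 5.2 Public-Key Encryption

In an encryption scheme the querier cannot announce which trials are clear. This matters because the eavesdropper may recognize members better than the querier does, using parts of $M$ that the querier ignores. We show that such an eavesdropper can be used to produce better decoys, and that decoys can improve only a bounded number of times.

Throughout this subsection, $\varepsilon\le1/2$, and the filter is a public-key filter that is AB secure in $\texttt{RGame}$ on $D$.

A *decoy sampler* is a PPT algorithm $R(T)$ that outputs one of polynomially many fresh samples from $D$. For example, $D$ itself is one. The output lies outside $S$ except with negligible probability, so security gives
$$\Pr[R(T)\text{ is accepted}]\le\varepsilon+\mathrm{negl}(\lambda).\tag{1}$$
With $X$ a uniform entry of $S\leftarrow D^n$, define the potential
$$\Phi(R)=\mathrm{KL}\big((T,X)\,\|\,(T,R(T))\big).$$

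A *$k$-bit lineup* for $R$, where $k=O(\log\lambda)$, is a tuple $U=(T,(Z_j)_{j\in\{0,1\}^k})$. Here $Z_J=X$ for a uniform position $J$, and the other entries are independent outputs of $R(T)$. A *predictor* is a PPT algorithm that takes $U$ and coins $\omega$ and outputs a distribution $\pi(\cdot\mid U,\omega)$ on positions. Its *loss* is $\mathbb E\log(1/\pi(J\mid U,\omega))$.

**Lemma 3.**

*(a) $\Phi(D)\le m/n$.*

*(b) Every decoy sampler $R$ has $\Phi(R)\ge L-o(1)$.*

*(c) A predictor for $k$-bit lineups of $R$ gives a decoy sampler $R'$ with $\Phi(R')\le\Phi(R)-k+\mathrm{loss}$.*

*Proof.* (a) The entries $x_i$ of $S$ are independent with law $D$, and $pk$ is independent of $S$. Hence
$$\Phi(D)=I(X;T)\le\frac1n\sum_iI(x_i;T)\le\frac1nI(S;T)=\frac1nI(S;M\mid pk)\le\frac mn.$$

(b) Given $T$, the querier's coins are independent of $X$ and of $R(T)$. Apply the same channel to both pairs in the definition of $\Phi$: sample the querier's coins given $T$, and run $\mathbf B_2$. The first pair is accepted with probability $a\ge1-\mathrm{negl}(\lambda)$. By (1), the second is accepted with probability $a'\le\varepsilon+\mathrm{negl}(\lambda)$. With $H_2$ the binary entropy, data processing gives
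$$\Phi(R)\ge a\log(1/a')-H_2(a)\ge L-o(1).$$

(c) The sampler $R'$ draws every $Z_j$ from $R(T)$, draws $J$ from $\pi(\cdot\mid U,\omega)$, and outputs $Z_J$. Compare the law of $(U,\omega,J)$ in a real lineup with its law in this procedure. The likelihood ratio is
$$\frac{2^{-k}\Pr[X=Z_J\mid T]}{\pi(J\mid U,\omega)\Pr[R(T)=Z_J\mid T]}.$$
The divergence between the two laws is therefore $\Phi(R)-k+\mathrm{loss}$. Projecting onto $(T,Z_J)$ cannot increase it, and the divergence between the projections is $\Phi(R')$. ∎

**Lemma 4.** *For every rational constant $\eta\in(0,1/4)$ there is a constant $\delta\in(0,1/4)$ such that every decoy sampler $R$ gives a public-key bit encryption scheme $\Pi_R$ with two properties.*

1. *Its decryption error is at most $\delta/4$.*
2. *For every PPT eavesdropper $E$ there is a decoy sampler $R'$ such that $\Phi(R')\le\Phi(R)-(1-4\eta)L$ at every large $\lambda$ where $E$ guesses a random plaintext with error at most $\delta$.*

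*Proof.* Choose the following constants in order:

- an integer $c\ge1$ with $\log(1+2^{1-c})\le\eta$;
- $\delta=\eta/(4(c+2))$;
- an integer $d$ with $2^{-d}\le\delta/8$;
- a power of two $r\ge(d+2)/\eta$.

Put $k=\lceil L\rceil+c$ and $h=\lceil r(k-L+\eta)\rceil+d$. Then $k\le(c+2)L$, and both $2^{rk}$ and $2^h$ are polynomial in $\lambda$.

*The scheme.* The public key consists of $r$ independent querier messages, and the secret key consists of their coins. To encrypt a bit $\mu$, act as the builder on a fresh set under each of the $r$ keys, and form $k$-bit lineups $U_1,\dots,U_r$. Let $\mathbf J=(J_1,\dots,J_r)\in\mathbb F_2^{rk}$ be their hidden positions. Draw uniform $G\in\mathbb F_2^{h\times rk}$ and $w\in\mathbb F_2^{rk}$, and output
$$\big(U_1,\dots,U_r,\;G,\;G\mathbf J,\;w,\;\langle w,\mathbf J\rangle\oplus\mu\big).$$
To decrypt, search for a tuple $\mathbf J'$ of accepted positions with $G\mathbf J'=G\mathbf J$, and unmask with $\langle w,\mathbf J'\rangle$.

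*Property 1.* The tuple $\mathbf J$ is accepted except with negligible probability. By (1), the expected number of accepted positions in one lineup is at most $2+\varepsilon2^k\le2^{k-L+\eta}$. The lineups are independent, and each wrong tuple collides with $\mathbf J$ under $G$ with probability $2^{-h}$. The error is thus at most $2^{-d}+\mathrm{negl}(\lambda)\le\delta/4$.

*Property 2.* For a random plaintext, the last ciphertext bit is uniform and independent of the rest. Feeding $E$ a uniform last bit, and adding that bit to its answer, therefore predicts $\langle w,\mathbf J\rangle$ with error at most $\delta$.

Fix all randomness except $w$. By Markov's inequality, with probability at least $1-4\delta$ the prediction is wrong for less than a quarter of all $w$. Distinct linear functions differ on half of all $w$, so exhaustive search then recovers $\mathbf J$.

Given only the lineups, we can choose $G$ and the coins ourselves and try all $2^h$ values of $G\mathbf J$. This gives a nonempty list of at most $2^h$ tuples, which contains $\mathbf J$ with probability at least $1-4\delta$. Let $\nu$ be the equal mixture of the uniform distributions on this list and on $\mathbb F_2^{rk}$. Then
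$$\sum_{i=1}^r\mathbb E\log\frac1{\nu(J_i\mid J_1,\dots,J_{i-1})}=\mathbb E\log\frac1{\nu(\mathbf J)}\le1+h+4\delta rk.$$

Our predictor places its input lineup at a uniform coordinate $i$ and generates the other lineups itself, so it knows their hidden positions. It outputs $\nu(\cdot\mid J_1,\dots,J_{i-1})$. Since $L\ge1$, its loss is at most
$$\frac{1+h}{r}+4\delta k\le k-L+2\eta+\eta L\le k-(1-3\eta)L.$$
All its probabilities are at least $1/\mathrm{poly}(\lambda)$, so rounding them to $\lambda$ bits for exact sampling adds $o(1)$ to the loss. Lemma 3(c) completes the proof. ∎

**Theorem 5.** *Let $\varepsilon\le1/2$ and let $C$ be a constant. Suppose that a public-key filter of size at most $Cn\log(1/\varepsilon)$ is AB secure in $\texttt{RGame}$ on some source. Then infinitely-often PKE exists. If $C<2$, then PKE exists.*

*Proof.* Call $\Pi_R$ *weakly secure* on an infinite set $\Lambda$ if every PPT eavesdropper has error greater than $\delta$ for all large $\lambda\in\Lambda$. Since $(1-\delta/2)^2>1-2\delta$, Theorem 2 turns such a scheme into PKE that is secure on $\Lambda$.

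Suppose that $C<2$, and choose $\eta<(2-C)/4$. If $\Pi_D$ is not weakly secure on $\mathbb N$, then Lemmas 3(a) and 4 give a sampler with $\Phi(R')\le(C-1+4\eta)L$ for infinitely many $\lambda$. The coefficient is a constant below $1$, which contradicts Lemma 3(b).

For general $C$, take $\eta=1/8$, $R_0=D$ and $\Lambda_0=\mathbb N$. If $\Pi_{R_j}$ is not weakly secure on $\Lambda_j$, then Lemma 4 gives a sampler $R_{j+1}$ and an infinite set $\Lambda_{j+1}\subseteq\Lambda_j$ on which $\Phi(R_{j+1})\le\Phi(R_j)-L/2$. The potential starts at no more than $CL$ and is nonnegative. Hence $\Pi_{R_j}$ is weakly secure on $\Lambda_j$ for some $j\le2C$. As $j$ is a constant, $R_j$ runs in polynomial time. ∎

The factor $2$ is tight for the scheme $\Pi_D$. Append to Construction 1 a second copy of $\mathsf{Core}$ under an independent, published key. The filter remains secure and has size $(2+o(1))nL$. An eavesdropper can use the second copy to decrypt with the same error bound as the querier.

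### 5.3 Oblivious Transfer

A trial resembles an erasure channel for $\beta$. However, the builder may recognize almost all clear trials, and the querier may be able to work out $\beta$ in almost all blurred ones. BP security only prevents the builder from being confident that a trial is blurred. We use this by hiding a few blurred trials among very many others.

**Theorem 6.** *If a non-trivial remote filter is BP secure in $\texttt{XGame}$ on some source, then semi-honest OT exists, with statistical privacy for the sender.*

*Proof.* The sender holds bits $s_0,s_1$ and acts as the builder. The receiver holds a choice bit $c$ and acts as the querier. Put
$$k=\frac\lambda\theta,\qquad\delta=\frac1{4k},\qquad N=k+\left\lceil\frac{48}{(1-\varepsilon)\delta^3}\right\rceil.$$
We first analyze the following protocol.

1. The parties run $N$ independent trials. The receiver secretly marks a uniform set of $k$ trials as *special*. The rest are *ordinary*.
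2. The receiver announces a label for each trial. A clear trial gets a uniform bit. A blurred trial gets $1-c$ if it is special, and $\bot$ if it is ordinary.
3. For each $a\in\{0,1\}$, the sender sends $s_a$ masked by the XOR of the bits $\beta$ of the trials labelled $a$.

All trials labelled $c$ are clear, so the receiver learns $s_c$ except with negligible probability.

*Sender privacy.* Condition on the receiver's view before Step 3. The bits $\beta_i$ are then independent, with biases $b_i=|\mathbb E(-1)^{\beta_i}|$. Let $b_i'=b_i$ for a blurred trial and $b_i'=1$ for a clear one.

The best guess of $\beta_i$ has overall error $\mathbb E(1-b_i)/2$, which is at least $\theta(1-2^{-n})$ by Lemma 2. By completeness, clear trials contribute negligibly to this error. Thus $\mathbb E\,b_i'\le1-\theta$.

The two masks use disjoint trials, so they are conditionally independent. The mask of $s_{1-c}$ has bias at most $\prod_{i\text{ special}}b_i'$, whose expectation is at most $(1-\theta)^k\le e^{-\lambda}$. Hence $s_{1-c}$ is statistically hidden.

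*Weak receiver privacy.* Let $z$ denote the sender's view of one labelled trial. Let $P$ be its law for an ordinary trial, which does not depend on $c$, and $P_c$ its law for a special trial. Let $\mathsf{Hyb}_j$ consist of $N$ trials, of which a uniform set of $j$ are special. The sender sees $\mathsf{Hyb}_k$.

We claim that, for either value of $c$, every PPT test distinguishes $\mathsf{Hyb}_k$ from $\mathsf{Hyb}_0$ with advantage below $1/4$. Otherwise, there are a bit $c$ and a Boolean PPT test $F$ with
$$\mathbb EF(\mathsf{Hyb}_k)-\mathbb EF(\mathsf{Hyb}_0)\ge1/4$$
for infinitely many $\lambda$.

Define $f(z)$ as follows. Choose $j\in\{0,\dots,k-1\}$ uniformly, sample $\mathsf{Hyb}_j$, and overwrite a uniform ordinary position with $z$. Let $f(z)$ be the probability that $F$ then outputs $1$, and put $\sigma(z)=f(z)-\mathbb E_Pf$. Inserting $z\leftarrow P$ gives $\mathsf{Hyb}_j$, while inserting $z\leftarrow P_c$ gives $\mathsf{Hyb}_{j+1}$. Therefore $\mathbb E_{P_c}\sigma\ge\delta$. Since $\sigma\le1$,
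$$\Pr_{P_c}[\sigma\ge\delta/2]\ge\delta/2.\tag{2}$$

Now fix $j$ and the special set. The trials are independent, so the functions $\mathbb E[F\mid z_i]-\mathbb EF$ are orthogonal projections of $F-\mathbb EF$ onto mutually orthogonal spaces. Their second moments thus sum to at most $\operatorname{Var}F\le1/4$. The function $\sigma$ is their average over at least $N-k$ ordinary positions, averaged again over $j$ and the special set. By convexity, $\mathbb E_P\sigma^2\le1/(4(N-k))$. Chebyshev's inequality gives
$$\Pr_P[\sigma\ge\delta/4]\le\frac4{(N-k)\delta^2}\le\xi,\qquad\text{where }\xi=\frac{(1-\varepsilon)\delta}{12}.\tag{3}$$

We now attack $\texttt{XGame}$. Given $V_B$, draw $(X,Y,\beta)$ and form $z$ with the label $1-c$. Estimate $\sigma(z)$ to within $\delta/8$, with negligible failure probability, by simulating both parties in fresh trials. Bet on $Y$ if the estimate is at least $3\delta/8$, and pass otherwise. Up to negligible terms, two bounds hold.

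- The attack bets on a clear trial with probability at most $2\xi$. This follows from (3), since an ordinary clear trial has label $1-c$ with probability $1/2$.
- The attack bets on a blurred trial with probability at least $\delta/2-\xi$. Special and ordinary trials behave identically when clear, so clear trials contribute at most $\xi$ to (2). The rest comes from blurred trials, which have label $1-c$.

A bet on a blurred trial wins, up to a negligible error. The expected profit is therefore at least
$$\frac\delta2-\xi-\frac{2\xi}{1-\varepsilon}-\mathrm{negl}(\lambda)\ge\frac\delta4-\mathrm{negl}(\lambda).$$
This contradicts BP security and proves the claim. Since $\mathsf{Hyb}_0$ does not depend on $c$, a PPT sender predicts a uniform $c$ with probability at most $3/4$.

*Amplification.* Run Steps 1 and 2 in $4\lambda$ copies with independent uniform choices $c_i$. The receiver also sends $e=c\oplus\bigoplus_ic_i$, which hides $c$ by Theorem 1. The sender draws bits $u_i$ uniformly subject to $\bigoplus_iu_i=s_e$, and finishes copy $i$ with inputs $(u_i,\;u_i\oplus s_0\oplus s_1)$. The receiver's outputs are uniform subject to having XOR $s_c$, and the other input of each copy is statistically hidden. ∎

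### 5.4 Relationships between the Settings

**Corollary 1.** *Let $\varepsilon=2^{-L}$ with integer $1\le L=O(\log\lambda)$. Items 1 and 2 hold for either AB or BP security in $\texttt{RGame}$.*

1. *Non-trivial secure remote filters exist if and only if KA exists. They have no fully black-box construction from one-way functions.*
2. *For each constant $1<C<2$, secure public-key filters of size at most $CnL$ exist if and only if PKE exists.*
3. *Non-trivial filters that are BP secure in $\texttt{XGame}$ have no fully black-box construction from PKE.*

*Proof.* The equivalences combine Theorems 3, 4 and 5. The proofs of Theorems 4 and 6 relativize. There is an oracle relative to which one-way functions exist and KA does not [18], and one relative to which PKE exists and OT does not [13]. ∎

The size bound in Theorems 4 and 6 is the best possible for relativizing proofs. With $\omega(\log\lambda)$ bits per element, the builder can send a random-oracle hash of each member. This filter has no secrets, and polynomially many queries find a false positive only with negligible probability. It is therefore secure relative to the oracle of [18], where KA does not exist.
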